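# The Law of Spurious Prominence Gaps in Persistence-Based Clustering

Claude

*Autonomous unpublished manuscript*

Persistence-based clustering reads the number of clusters from a gap in the sorted prominences of the peaks of an estimated density. We determine the gaps that sampling noise creates by itself. Suppose ToMATo is run with an undersmoothed kernel estimator on a compact manifold of dimension at least two. Then the gaps below the true peaks, multiplied by a common factor, converge in law to $E_1,E_2/2,E_3/3,\dots$, where the $E_i$ are independent standard exponential variables. The limit does not depend on the manifold, the density, the kernel, the bandwidth exponent, or the ratio of the Rips parameter to the bandwidth.

On unimodal data, the largest finite gap therefore announces two clusters with limiting probability $0.5161$, three with probability $0.2132$, and so on. A gap can also be given an asymptotically exact $p$-value computed from the diagram alone. Finally, the largest spurious prominence is asymptotically less than $\sqrt2$ times the uniform error of the estimator, where the stability theorem allows a factor $2$.

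Additional Key Words and Phrases: Clustering, Mode Seeking, Topological Persistence, Extreme Values

## 1. INTRODUCTION

Choosing the number of clusters is a basic difficulty of unsupervised learning. The algorithm ToMATo of [Chazal et al. 2013] computes the prominences of the peaks of a density estimator on a neighborhood graph and keeps the most prominent ones. Section 3 of that paper suggests cutting the sorted list at its largest gap. Its theorems guarantee that well-separated peaks of the true density produce a gap. We ask the converse question: *which gaps appear when there is nothing left to find?* Three lines of work come close to it.

*Confidence bands* [Fasy et al. 2014] use the stability of persistence diagrams to bound spurious prominences by twice the uniform error of the estimator. The bottleneck bootstrap [Chazal et al. 2018] is sharper, and it is used to tune ToMATo in [Huber et al. 2024]. Its theory concerns a fixed bandwidth and a Morse smoothed density, a setting in which spurious peaks eventually disappear.

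*Random geometric complexes* display universal behavior. [Bobrowski and Skraba 2022] conjecture a universal law for the bulk of their diagrams and base tests on it, and [Bobrowski and Skraba 2026] prove a law of large numbers for the most persistent Čech cycle. Poisson approximations for extreme lifetimes appear in [Chenavier and Hirsch 2022]. These filtrations are by distance rather than by estimated density.

*Extreme value theory* gives a Gumbel limit for the uniform error of a kernel estimator [Bickel and Rosenblatt 1973]. A prominence is harder to analyze, because it involves an optimization over all paths leaving a peak. Related events for Gaussian fields are studied at logarithmic precision in [Adler and Samorodnitsky 2017], which is too coarse to resolve gaps.

*Our approach.* We show that the most prominent spurious peaks are enclosed by narrow, deep valleys, which makes their prominences local. The local prominence is a homogeneous Lipschitz functional of a Gaussian field. These two properties give its tail ratios without an asymptotic formula for the tail. The scaling argument extends one that is classical in finite dimension (see e.g. [Hashorva et al. 2015]). Convex duality, in the spirit of [Adler and Samorodnitsky 2017], then shows that extreme peaks occur one at a time.

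*Paper layout.* Part I (Sections 2 and 3) describes the setting and the results. Part II (Sections 4 through 8) contains the proofs.

# PART I: *SETTING AND RESULTS*

## 2. THE SETTING

*The data.* Let $\mathbb X$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge2$. Let $f$ be a smooth positive probability density on $\mathbb X$. We assume that $f$ is either a Morse function with distinct critical values and $k$ peaks, or constant, in which case we set $k=1$. The set $P$ consists of $n$ independent samples from $f$.

*The diagram.* Let $K\ge0$ be a smooth radial function on $\mathbb R^d$, supported in the unit ball, with integral $1$. Fix $h_0,\rho>0$, and set
$$\tilde f(x)=\frac1{nh^d}\sum_{p\in P}K\Big(\frac{\mathrm d_{\mathbb X}(x,p)}h\Big),\qquad h=h_0n^{-\gamma},\qquad \frac1{d+4}<\gamma<\frac1d .$$
These are all the exponents for which the estimator is consistent and undersmoothed. The graph is the Rips graph on $P$ with parameter $\delta=\rho h$. A *peak* is a vertex higher than its neighbors. Its *prominence* is the least descent needed to reach a higher vertex along a path. Ties are always broken by independent random marks. We list the prominences as $\infty=\pi_1\ge\pi_2\ge\cdots$, padded with zeros.

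*The scales.* The largest standard deviation of $\tilde f(x)$ is asymptotic to
$$\sigma=\|K\|_2\sqrt{\max f/(nh^d)}.$$
We call the regime *flat* if $f$ is constant or $\gamma\ge1/(d+2)$, and *sloped* otherwise. In the sloped regime, spurious peaks occur only near critical points of $f$. We set
$$N=h^{-d}\ \text{ (flat)},\qquad N=(\sigma/h^2)^d\ \text{ (sloped)},\qquad a=\sqrt{2\log N}.$$
In both regimes $N$ grows like a positive power of $n$.

## 3. THEORETICAL GUARANTEES

Throughout, $E_1,E_2,\dots$ are independent standard exponential variables. Our first result locates the top of the noise.

RESULT 1 (THEOREM 7.1). *The largest spurious prominences, suitably centered and scaled, converge to a Poisson process of intensity $e^{-s}ds$. Moreover, $\pi_{k+1}/(\sigma a)$ converges in probability to a constant $\kappa\in(1,\sqrt2)$.*

The uniform error $\|\tilde f-f\|_\infty$ is asymptotic to $\sigma\sqrt{2\log h^{-d}}$ (see Section 4). Hence $\pi_{k+1}/\|\tilde f-f\|_\infty$ tends to $\kappa$ in the flat regime, and to a smaller constant in the sloped regime.

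Our second result controls all the spurious gaps at once, down to the smallest prominence.

RESULT 2 (THEOREM 8.1). *The sequence $\frac a{\kappa\sigma}(\pi_{k+i}-\pi_{k+i+1})_{i\ge1}$ converges in law, in $\ell^\infty$, to $(E_i/i)_{i\ge1}$.*

*The largest gap.* Suppose $k=1$. The gap rule, applied to the finite unweighted prominences, returns $\hat k=\operatorname{argmax}_{j\ge2}(\pi_j-\pi_{j+1})$. Almost surely $E_i/i$ tends to zero and has a unique maximum. Result 2 therefore gives
$$\Pr[\hat k=j+1]\longrightarrow\int_0^1jx^{j-1}\prod_{i\ge1,\ i\ne j}(1-x^i)\,dx .$$

| Clusters announced | 2 | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|---|
| Limiting probability | 0.516 | 0.213 | 0.107 | 0.060 | 0.104 |

The same distribution arises for the bottom card in a weighted shuffle [Chatterjee et al. 2024].

*Testing a gap.* Fix $l\ge2$. To decide whether peak number $j+1$ is real, form
$$T_j=\frac{\pi_{j+1}-\pi_{j+2}}{\sum_{i=1}^l(\pi_{j+i}-\pi_{j+l+1})}.$$
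The denominator equals $\sum_{i\le l}i(\pi_{j+i}-\pi_{j+i+1})$. If $k=j$, then $T_j$ converges in law to $E_1/(E_1+\dots+E_l)$, so $(1-T_j)^{l-1}$ is asymptotically uniform on $[0,1]$. If $k=j+1$, it tends to $0$. This $p$-value requires no resampling and no knowledge of $d$, $K$, $h$ or $f$. The use of normalized top spacings goes back to [Weissman 1978] for independent observations.

# PART II: *THEORETICAL ANALYSIS*

The proof has five steps:

1. we replace the estimation error locally by a Gaussian field (Section 4);
2. we study the tail of a local version of prominence, called depth (Section 5);
3. we show that large spurious prominences are depths (Section 6);
4. we derive the Poisson limit (Section 7);
5. we rule out large gaps among the smaller prominences (Section 8).

From now on, *lengths are measured in units of $h$ and heights in units of $\sigma$*. The Rips parameter becomes $\rho$, and the height function is
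$$Y=\tilde f/\sigma=\bar f+Z,\qquad \bar f=f/\sigma .$$
We write $\mathrm{pr}(q)$ for the prominence of $q$ in these units, $g=\nabla\bar f$, and $v=\sqrt{f/\max f}$.

A quantity is *tiny* if it is $O(n^{-c})$ for some $c>0$. An event is *overwhelming* if it fails with probability $O(n^{-C})$ for every $C$. The Hessian of $\bar f$ is bounded by a tiny number $H=O(h^2/\sigma)$. In the flat regime, $g$ is bounded.

## 4. BACKGROUND ON THE NOISE FIELD

Let $\bar K=K/\|K\|_2$, and let $G$ be the convolution of $\bar K$ with white noise on $\mathbb R^d$. This field is stationary and isotropic, with variance $1$ and nonnegative covariances. The following approximations are proved in Appendix A.

LEMMA 4.1. *(i) The sample can be coupled with a Poisson sample of mean size $n$ so that, with overwhelming probability, the numbers $\pi_i/\sigma$ for $i\ge2$ change by uniformly tiny amounts.*

*For the Poisson sample, the following hold with overwhelming probability.*

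*(ii) Every point of $\mathbb X$ is within a tiny distance of $P$, and $|Z|+|\nabla Z|\le(\log n)^{3/4}$.*

*(iii) Given $R$ and $x$, and under a suitable coupling, $Z-v(x)G$ is tiny on $B(x,R)$, read in normal coordinates. The bounds are uniform in $x$.*

By (i) we may assume that the sample is Poisson. The restrictions of $Z$ to sets at mutual distances greater than $2$ are then independent. By (ii), all peaks lie in
$$A=\{x:|g(x)|\le\log n\},$$
which is covered by $N^{1+o(1)}$ unit balls.

*Gaussian estimates.* Fix a ball $S\subset\mathbb R^d$, and write $\|\cdot\|$ for the uniform norm on $S$. Expanding the white noise in the real trigonometric basis $(\psi_i)$ of a large cube gives $G=\sum_i\xi_ie_i$ on $S$. Here the $\xi_i$ are independent standard normal variables and $e_i=\bar K*\psi_i$. Since $K$ is smooth, $\|e_i\|$ decays faster than any power of $i$. With $s_I=\sum_{i>I}\|e_i\|$, Jensen's inequality gives
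$$\Pr\Big[\big\|\textstyle\sum_{i>I}\xi_ie_i\big\|>t\Big]\le2e^{-t^2/4s_I^2}.\tag1$$
For $\psi\in L^2$ and $0<\eta\le1$ we also have
$$\Pr\big[\|G-\bar K*\psi\|\le\eta\big]\ge\exp\big(-\tfrac12\|\psi\|_2^2-C\eta^{-1/2}\big).\tag2$$
For $\psi=0$, this follows by imposing $|\xi_i|\le c\eta i^{10}$ for all $i$. The Cameron–Martin formula and the symmetry of $G$ give the general case.

The Borell–TIS inequality bounds the tail of the supremum of a bounded centered Gaussian process of maximal variance $s^2$ by $\exp(-(1-o(1))w^2/2s^2)$. Consequently, for $w\asymp a$, both $\Pr[Z(x)>w]$ and $\Pr[\sup_{B(x,1)}|Z|>w]$ equal
$$\exp\big(-(1+o(1))w^2/2v(x)^2\big).\tag3$$
Independence and a union bound give $\sup|Z|\sim\sqrt{2\log h^{-d}}$ in probability.

*Principal peaks.* Let $m_1,\dots,m_k$ be the peaks of $f$. Let $V_j$ be the component of $m_j$ in $\{f>f(m_j)-c\}$, where $c$ is so small that its closure contains no other critical point. For constant $f$, take $V_1=\mathbb X$ and any $m_1$. The highest vertex $q_j$ of $V_j$ is called *principal*. All other peaks are *spurious*.

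In the original units, $\tilde f-f$ tends uniformly to zero, so principal peaks have prominence bounded away from zero. Any other vertex $q$ is joined to some $m_j$ by an ascending gradient line, possibly broken at critical points. (For constant $f$, any path plays this role.) Thus $q$ is joined to $q_j$ with descent $o(1)$. It cannot be higher than $q_j$, since it would then belong to $V_j$. Hence spurious prominences tend to zero, and they are $\pi_{k+1},\pi_{k+2},\dots$ with probability tending to $1$.

LEMMA 4.2. *For each $\varepsilon>0$ there is $J$ such that, for each fixed $r$, the following hold with probability tending to $1$:*

*(a) $Z\le(1+\varepsilon)a$ on $A$;*

*(b) no ball of radius $\log n$ contains more than $J$ points, pairwise at least $7$ apart, at which $|Z|>\varepsilon a$;*

*(c) for each $j$, we have $\bar f(q_j)\ge\bar f(m_j)-\varepsilon a$, the vector $g(q_j)$ is tiny, and $Z\ge-\varepsilon a$ on $B(q_j,r)$.*

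PROOF. Part (a) follows from (3) and a union bound. By (3) and independence, (b) fails with probability at most $h^{-d}(\log n)^{O(J)}n^{-c(J+1)}$, where $c=c(\varepsilon)>0$. This tends to zero for large $J$.

For (c), let $N'=(\sqrt\sigma/h)^d$ if $f$ is Morse, and $N'=N$ otherwise. This is a positive power of $n$ up to a constant factor, and $N'\le N$. The vertex $q_j$ lies in
$$U_j=\{x\in V_j:\bar f(x)\ge\bar f(m_j)-\log n\}.$$
On this set, $g$ and $v-v(m_j)$ are tiny. It is covered by $(N')^{1+o(1)}$ unit balls. For any fixed separation, it contains order $N'$ separated points with $\bar f\ge\bar f(m_j)-1$.

Put $a'=v(m_j)\sqrt{2\log N'}\le a$. By (3), we have $Y(q_j)\ge\bar f(m_j)+(1-o(1))a'$ and $\max_{U_j}Z\le(1+o(1))a'$. Hence $\bar f(q_j)=\bar f(m_j)-o(a)$ and $Z(q_j)\sim a'$.

Since covariances are nonnegative, $G(x)-\varepsilon G(y)$ has variance at most $1+\varepsilon^2$. Thus
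$$Z(x)-\varepsilon Z(y)\le\big(\sqrt{1+\varepsilon^2}+o(1)\big)a'$$
for all $x\in U_j$ and $y\in B(x,r)$. With $x=q_j$, this excludes $Z(y)<-\varepsilon a$. □

## 5. MEASURING THE DEPTH OF A GAUSSIAN PEAK

Fix $L\ge2+\rho$, to be chosen large later.

*Definition 5.1.* A *chain from $p\in\mathbb R^d$* is a finite sequence starting at $p$, with steps of length at most $\rho$, and ending at its first point at distance at least $L$ from $p$. The *depth* of a continuous function $\varphi$ at $p$ is
$$\mathcal D(\varphi,p)=\inf_{\text{chains from }p}\ \max_{y\text{ in the chain}}\big(\varphi(p)-\varphi(y)\big).$$

Depth is continuous in $p$, commutes with translations, and ignores additive constants. As a function of $\varphi$, it is positively homogeneous and $2$-Lipschitz for the uniform norm on $B(p,L+\rho)$. Write $\ell_b(y)=b\cdot y$. The straight chain in direction $b$ shows that
$$\mathcal D(\varphi+\ell_b,p)\le\max_{|y-p|\le L+\rho}\big(\varphi(p)-\varphi(y)-\rho|b|\big)_+.\tag4$$

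For $R\ge\rho$, let $B_R$ be the closed ball of radius $R$ about $0$, take $S=B_{R+L+\rho}$, and set
$$F_R(\varphi)=\max_{p\in B_R}\mathcal D(\varphi,p),\qquad F_R'(\varphi)=\max_{\substack{p,p'\in B_R\\|p-p'|\ge\rho/2}}\min\{\mathcal D(\varphi,p),\mathcal D(\varphi,p')\}.$$
Let $\kappa$ and $\kappa'$ be the suprema of $F_R$ and $F_R'$ over the functions $\bar K*\psi+\ell_b$ with $\|\psi\|_2\le1$. Here $b=0$ in the flat regime, and $b$ is arbitrary in the sloped regime. By translation, $\kappa$ does not depend on $R$. Both suprema are attained, because the functions $\bar K*\psi$ form a compact subset of $C(S)$ and (4) restricts $b$ to a bounded set.

LEMMA 5.2. *There is $\kappa_0>1$, independent of $L$, such that $\kappa_0<\kappa<\sqrt2$. Moreover, $\kappa'<\kappa$.*

PROOF. Let $\chi$ be the indicator of $\{1\le|y|\le3+\rho\}$, normalized in $L^2$. It is orthogonal to $\bar K$. The function $\bar K*\chi$ equals a constant $c>0$ on $\{2\le|y|\le2+\rho\}$, which every chain from $0$ visits. Taking $\psi=(\bar K-c\chi)/\sqrt{1+c^2}$ gives $\kappa\ge\sqrt{1+c^2}$. We may therefore take $\kappa_0=(1+c^2)^{1/4}$.

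Now suppose that $\varphi=\bar K*\psi+\ell_b$ is admissible and has depth $\kappa$ at $p$. Every chain from $p$ meets the compact set
$$\Gamma=\{y:|y-p|\le L+\rho,\ \varphi(y)\le\varphi(p)-\kappa\},$$
which does not contain $p$. Write $\bar K_y=\bar K(\cdot-y)$. Since $K\ge0$, we have $\|\bar K_p-\bar K_y\|_2\le\sqrt2$, so (4) gives $\kappa\le\sqrt2-\rho|b|$. If $\kappa=\sqrt2$, then $b=0$ and $\sqrt2\psi=\bar K_p-\bar K_y$ for all $y\in\Gamma$. This is impossible, as two opposite chains give two points of $\Gamma$.

It remains to show that $\psi$ determines $p$. Consider the convex set of all $\psi'$ satisfying
$$\langle\psi',\bar K_p-\bar K_y\rangle+b\cdot(p-y)\ge\kappa\qquad\text{for all }y\in\Gamma .$$
Each such $\psi'$ gives depth at least $\kappa$. None has norm less than $1$, since scaling up $(\psi',b)$ would contradict the definition of $\kappa$. So $\psi$ has minimal norm in this set. In particular, $\langle\psi,\chi'\rangle\ge0$ whenever $\chi'$ has nonnegative inner product with all the $\bar K_p-\bar K_y$. Hence $\psi$ belongs to the closed convex cone that they generate.

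Convolution with $\bar K$ is injective on compactly supported signed measures, because their Fourier transforms are entire. As $\mu$ ranges over probability measures on $\Gamma$, the functions $\bar K*(\delta_p-\mu)$ thus form a compact convex set avoiding $0$. The cone over this set is closed, so
$$\psi=\bar K*\lambda(\delta_p-\mu)\qquad\text{for some }\lambda>0 .$$
By injectivity, $\psi$ determines the measure $\lambda(\delta_p-\mu)$, whose positive part is $\lambda\delta_p$. □

Let $\nu$ be a Dirac mass at a point of a fixed bounded subset of $\mathbb R^d$ in the flat regime, and Lebesgue measure in the sloped regime. Put
$$\Psi_R(u)=\int\Pr\big[F_R(G+\ell_b)>u\big]\,d\nu(b).$$
This is the measure of a set of pairs $(G,b)$, which we call the *exceedance set*.

THEOREM 5.3. *As $u\to\infty$, uniformly in the choice of $\nu$:*

*(i) $\log\Psi_R(u)\sim-u^2/2\kappa^2$;*

*(ii) $\Psi_R(u+t/u)/\Psi_R(u)\to e^{-t/\kappa^2}$, locally uniformly in $t$;*

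*(iii) for some $\theta>0$, on all but a fraction $e^{-\theta u^2}$ of the exceedance set, we have $F'_R(G+\ell_b)<u$ and $\|G\|<u/\kappa_0-1$.*

PROOF. Let $(\psi_*,b_*)$ attain $\kappa$, and let $w=(u+C)/\kappa$ for a large constant $C$. There is an exceedance when $\|G-w\bar K*\psi_*\|\le1$ and, in the sloped regime, $|b-wb_*|\le1$. By (2), this gives the lower bound in (i).

Fix a small $\varepsilon>0$ and a large integer $I$, and let $\xi=(\xi_1,\dots,\xi_I)$. Write $G+\ell_b=\Phi_0+\Phi_1$, where $\Phi_0$ contains the first $I$ terms of the series and $\Phi_1$ contains the others. The term $\ell_b$ is put in $\Phi_0$ in the sloped regime, and in $\Phi_1$ in the flat regime. Call a pair *regular* if
$$\|\Phi_1\|\le\varepsilon u\qquad\text{and}\qquad|\xi|\le(1+\varepsilon)u/\kappa .$$
For large $I$, by (1), irregularity has probability at most $\exp(-(1+\varepsilon)^2u^2/2\kappa^2+o(u^2))$. Integration over $b$ does not change this exponential rate: an exceedance requires $|b|\le2\|G\|/\rho$ by (4), and Hölder's inequality applies. So irregular pairs form a fraction at most $e^{-\theta u^2}$ of the exceedance set.

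By homogeneity, $F_R(\Phi_0)\le\kappa|\xi|$. A regular exceedance therefore has $|\xi|\ge(1-2\varepsilon)u/\kappa$, which proves the upper bound in (i). It also satisfies
$$F'_R(G+\ell_b)\le(1+\varepsilon)\frac{\kappa'}\kappa u+2\varepsilon u,\qquad\|G\|\le(1+\varepsilon)\frac u\kappa+\varepsilon u+O(1).$$
For small $\varepsilon$, Lemma 5.2 now gives (iii).

For (ii), let $\lambda=1+t/u^2$. Multiply $\xi$ by $\lambda$, and do the same to $b$ in the sloped regime. The new field is
$$\lambda(\Phi_0+\Phi_1)-(\lambda-1)\Phi_1 .$$
Thus regular exceedances of level $u$ are mapped injectively to exceedances of level $u+(t-2\varepsilon|t|)/u$. On them, the map multiplies measure by
$$(1+o(1))\exp\big(-\tfrac12(\lambda^2-1)|\xi|^2\big)=\exp\big(-t/\kappa^2+O(\varepsilon|t|)+o(1)\big).$$
Since $\varepsilon$ is arbitrary and $\Psi_R$ is monotone, the lower limit of the ratio in (ii) is at least $e^{-t/\kappa^2}$ for every real $t$. Applying this at level $u+t/u$, with increments close to $-t$, gives the reverse inequality. Monotonicity gives local uniformity. □

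## 6. LOCALIZING THE PROMINENCES

For a vertex $p$, let $D(p)$ be the least descent of $Y$ below $Y(p)$ needed to reach distance $L$ from $p$ along a path of the graph. We call it the depth of $p$. The next theorem is where we use $d\ge2$.

THEOREM 6.1. *For every $\alpha>0$ and every sufficiently large $L$, the following holds with probability tending to $1$. Every spurious peak $q$ with $\mathrm{pr}(q)\ge Z(q)+\alpha a$ satisfies $D(q)\ge\mathrm{pr}(q)$.*

PROOF. Let $\varepsilon=\alpha/10$, and call *pit* a point where $Z<-\varepsilon a$. We first enclose the pits in separated balls of bounded radius. Start with balls of radius $8$ centered at a maximal $7$-separated set of pits. Whenever two balls are within distance $\rho$, enlarge one just enough to contain the other, and discard the latter. The radius of a ball is bounded in terms of the number of initial balls it has absorbed. By Lemma 4.2(b), this number never exceeds $J$. We obtain *obstacles* of radius at most a constant $r\ge\max(8,\rho)$, pairwise more than $\rho$ apart, that contain the unit neighborhood of every pit.

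Let $t=Y(q)-\mathrm{pr}(q)\le\bar f(q)-10\varepsilon a$, and let $C$ be the component of $q$ in the subgraph $\{Y>t\}$. Suppose that $D(q)<\mathrm{pr}(q)$, so that $C$ reaches distance $L$ from $q$. We show that $C$ contains a principal peak $q_j$. Since $q$ is the highest vertex of $C$, this gives the contradiction $\mathrm{pr}(q_j)\le\mathrm{pr}(q)$.

Set $\bar f_-=\bar f-3r|g|$. Note that $g$ varies by a tiny amount over bounded distances.

*Step 1: $C$ has a vertex $y$ outside the obstacles with $\bar f_-(y)\ge t+3\varepsilon a$.*

If $|g(q)|\le\varepsilon a/r$, take the first vertex outside the obstacles on a path in $C$ from $q$ to distance $L$. It lies within $3r$ of $q$, so $\bar f_-(y)\ge\bar f(q)-6\varepsilon a-o(1)$.

Otherwise, apply Lemma 4.2(b) with $\varepsilon'=\varepsilon\rho/10r$. Near $q$, the set $\{|Z|>\varepsilon'a\}$ is covered by a bounded number of balls of radius $7$. For large $L$, the path therefore contains a vertex $y_0$ with $|Z|\le\varepsilon'a$ on $B(y_0,14r)$. From $y_0$, walk through sample points in the direction of $g$, by steps of length $\rho/2+o(1)$, until distance $10r$ is reached. Each step raises $\bar f$ by at least $(5-o(1))\varepsilon'a$ and lowers $Z$ by at most $2\varepsilon'a$, so the walk stays in $C$. Its endpoint $y$ is outside the obstacles, and
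$$\bar f_-(y)\ge t-\varepsilon'a+(7-o(1))\,r|g(q)|\ge t+3\varepsilon a .$$

*Step 2: $y$ is joined in $C$ to a principal peak.*

Follow an ascending broken gradient line from $y$ to some $m_j$. At unit speed, $\bar f$ increases at rate $|g|$, while $|g|^2/2$ increases at rate at most $H|g|$. For $z$ on this line and $s=(|g(z)|-|g(y)|)_+$, we obtain
$$\bar f_-(z)-\bar f_-(y)\ge s^2/2H-3rs\ge-o(1).$$
Continue from $m_j$ to $q_j$ along the reversed gradient line of $q_j$. For constant $f$, use any path from $y$ to $q_1$ instead. By Lemma 4.2(c), we have $\bar f_-\ge t+2\varepsilon a-o(1)$ along the whole curve, and $q_j$ is outside the obstacles.

The boundary of each obstacle is connected because $d\ge2$. Reroute the curve along these boundaries, and follow it by sample points. Every vertex of the resulting path is within $3r$ of the original curve and is not a pit. Its height is thus at least $t+\varepsilon a-o(1)>t$. □

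## 7. COUNTING THE MOST PROMINENT SPURIOUS PEAKS

THEOREM 7.1. *The constant $\kappa$ is independent of $L$ for large $L$. There is a deterministic sequence $u_n\sim\kappa a$ such that, in the sense of finite-dimensional distributions,*
$$\Big(\frac a\kappa\Big(\frac{\pi_{k+i}}\sigma-u_n\Big)\Big)_{i\ge1}\ \Longrightarrow\ \big(-\log(E_1+\dots+E_i)\big)_{i\ge1}.$$

Fix $\beta\in(0,1/2]$, put $\alpha=(1-1/\kappa_0)\beta$, and take $L$ as in Theorem 6.1. Call a vertex a *leader* if its depth exceeds those of its neighbors. Leaders are more than $\rho$ apart. Let $\Lambda(w)$ be the expected number of leaders of depth greater than $w$. Such a leader $p$ is *$w$-clean* if

- the vertices of depth greater than $w$ in $B(p,10L)$ are pairwise adjacent, and
- $Z\le w/\kappa_0$ on $B(p,L)$.

We first count the leaders, and then match them with peaks.

LEMMA 7.2. *Uniformly for $w\in[\beta a,3a]$ and bounded $t$,*
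$$\log\Lambda(w)=\frac{a^2}2-\frac{w^2}{2\kappa^2}+o(a^2),\qquad\frac{\Lambda(w+t/w)}{\Lambda(w)}\to e^{-t/\kappa^2}.\tag5$$
*The expected number of leaders of depth greater than $w$ that are not $w$-clean is $o(\Lambda(w))$.*

PROOF. Fix $R$. If $x\notin A$, then with overwhelming probability all depths in $B(x,R)$ vanish, by a straight ascending walk. If $x\in A$, the coupling of Lemma 4.1 gives, for all vertices $p\in B(x,R)$,
$$D(p)=\mathcal D\big(v(x)G+\ell_{g(x)},p\big)+\text{a tiny error}.\tag6$$
Indeed, the two height functions differ by a constant plus a tiny error, and they are $O(\log n)$-Lipschitz. The distortion of normal coordinates and the mesh of the sample are tiny. To convert a path into a chain, or conversely, shorten each step by inserting a point at a tiny distance from its origin, and extend the end by a tiny amount. Then move the points to sample points if needed. Only tiny displacements are involved, which proves (6).

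Define
$$\Lambda_R(w)=\frac1{\operatorname{vol}B_R}\int_A\Pr\big[F_R(v(x)G+\ell_{g(x)})>w\big]\,dx .$$
We claim that $\Lambda_R$ satisfies (5).

In the flat regime, the integrand is $\Psi_R(w/v(x))$ with $\nu=\delta_{g(x)/v(x)}$, and the volume of $A=\mathbb X$ is proportional to $N$. By Theorem 5.3(i), the integral concentrates on $\{v>1-\varepsilon\}$ for every $\varepsilon>0$. Theorem 5.3(ii) gives the claim.

In the sloped regime, $A$ consists of neighborhoods of the critical points $c$ of $f$. On each of them $v-v(c)$ is tiny. In a smooth orthonormal frame, $g$ is a diffeomorphism there, with Jacobian $(1+o(1))|\det\operatorname{Hess}f(c)|/N$. The contribution of $c$ is therefore
$$(1+o(1))\frac{Nv(c)^d\,\Psi_R(w/v(c))}{|\det\operatorname{Hess}f(c)|\operatorname{vol}B_R}.$$
Here slopes beyond $\log n$ are negligible by (4), and tiny changes of level are absorbed by Theorem 5.3(ii). The global maximum dominates, and the claim follows.

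In both regimes, the corresponding integral of the exceptional probabilities in Theorem 5.3(iii) is $o(\Lambda_R(w))$. This remains true if they are taken with a larger fixed radius, because the exponential rate in (5) does not depend on the radius. Coupling failures are negligible too, since $\Lambda_R(w)\ge n^{-C}$.

A ball of fixed radius contains a bounded number of leaders. Outside the exceptional events, $B(x,R)$ contains at most one leader of depth greater than $w$. Conversely, outside these events, any vertex of that depth in $B(x,R)$ yields such a leader in $B(x,R+\rho)$. Integrating over $x$ and using (6), we get
$$(1-o(1))\Big(\frac R{R+\rho}\Big)^d\Lambda_R(w)\le\Lambda(w)\le(1+o(1))\Lambda_R(w).$$
As $R$ is arbitrary, (5) follows. Finally, a leader $p$ that is not clean causes an exceptional event of radius $10L+2$ at every $x\in B(p,1)$. Integrating over $x$ proves the last assertion. □

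LEMMA 7.3. *With probability tending to $1$, for every $w\ge\beta a$, every $w$-clean leader $p$ is equal or adjacent to a spurious peak $q$ with $\mathrm{pr}(q)=D(q)=D(p)$.*

PROOF. The component of $p$ in $\{Y>Y(p)-D(p)\}$ lies in $B(p,L)$. Its highest vertex $q$ is a peak with $\mathrm{pr}(q)\ge D(p)>w$. If $q$ were principal, Lemma 4.2(c) with $\varepsilon=\alpha/2$ and $r=3L$ would give
$$D(p)\le w/\kappa_0+\alpha a/2+o(1)<w.$$
So $q$ is spurious. Since $Z(q)\le w/\kappa_0\le w-\alpha a$, Theorem 6.1 gives $D(q)\ge\mathrm{pr}(q)\ge D(p)$. By cleanness, $q$ is equal or adjacent to $p$. As $p$ is a leader, both inequalities are equalities. □

PROOF OF THEOREM 7.1. Let $u_n=\inf\{w:\Lambda(w)\le1\}$. By (5),
$$u_n\sim\kappa a\qquad\text{and}\qquad\Lambda(u_n+\kappa s/a)\to e^{-s}.$$
Fix $s$ and put $w=u_n+\kappa s/a$. With probability tending to $1$, all leaders of depth greater than $w$ are $w$-clean. Lemma 7.3 maps them injectively to spurious peaks, sending depth to prominence.

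Conversely, let $q$ be a spurious peak with $\mathrm{pr}(q)>w$. Since $w>\kappa_0a\ge(1+2\alpha)a$, Lemma 4.2(a) and Theorem 6.1 give $D(q)>w$. Moving repeatedly to a deeper neighbor leads to a leader $p$. Going backward along this walk, cleanness shows that all its vertices belong to the clique of deep vertices around $p$. A clique contains at most one peak, so $q$ is the peak assigned to $p$. It thus suffices to prove the theorem for the depths of the leaders.

We use the Poisson approximation of [Arratia et al. 1989]. If each indicator $X_i$ is independent of the family of those indexed outside a neighborhood $\mathcal N_i\ni i$, then the total variation distance from $\sum X_i$ to the Poisson law of the same mean is at most a constant times
$$\sum_i\sum_{j\in\mathcal N_i}\mathbb EX_i\,\mathbb EX_j+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb E[X_iX_j].\tag7$$

Partition $\mathbb X$ into the Voronoi cells of a maximal $\rho/2$-separated set. Each cell contains at most one leader. Let $Q\subset(s,\infty)$ be a finite union of intervals, and let $X_i$ indicate that cell $i$ has a leader with depth in $u_n+\kappa Q/a$. We can take for $\mathcal N_i$ the boundedly many cells within distance $4L$.

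The first sum in (7) tends to zero, since $\sum\mathbb EX_i$ is bounded and $\max\mathbb EX_i\to0$ by (4) and (6). The second involves only leaders that are not clean, so it tends to zero by Lemma 7.2. The count is therefore asymptotically Poisson with mean $\int_Qe^{-x}dx$.

Convergence of these means and void probabilities implies convergence to the Poisson process of intensity $e^{-x}dx$ (Kallenberg's criterion, see [Leadbetter et al. 1983]). Its points, in decreasing order, are distributed as $-\log(E_1+\dots+E_i)$. Finally, $\kappa$ is the limit in probability of $\pi_{k+1}/(\sigma a)$ for every large $L$, so it does not depend on $L$. □

## 8. BOUNDING THE REMAINING GAPS

THEOREM 8.1. *In $\ell^\infty$, we have*
$$\frac a{\kappa\sigma}\big(\pi_{k+i}-\pi_{k+i+1}\big)_{i\ge1}\ \Longrightarrow\ (E_i/i)_{i\ge1}.$$

PROOF. The ratios $(E_1+\dots+E_i)/(E_1+\dots+E_{i+1})$ are independent, with distribution functions $x^i$ on $[0,1]$. Theorem 7.1 therefore gives convergence of any finite number of coordinates. It remains to show, for each $\eta>0$, that
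$$\lim_{l\to\infty}\limsup_{n\to\infty}\Pr\Big[\sup_{i>l}(\pi_{k+i}-\pi_{k+i+1})>3\eta\sigma/a\Big]=0.\tag8$$

*Prominences below $\beta a$.* Let
$$\psi_0=\bar K+2\|K\|_2\mathbf 1_{\{3+2\rho\le|y|\le6+2\rho\}},\qquad\varphi_0=\bar K*\psi_0 .$$
The function $\varphi_0$ is nonnegative and has maximum $1$ on $B_2$. It vanishes on $\{2\le|y|\le2+2\rho\}$ and reaches the value $2$ farther out.

As in the proof of Lemma 4.2, choose order $N'$ points $x$ with $\bar f(x)\ge\max\bar f-1$, so far apart that the balls $B(x,9+2\rho)$ are disjoint. At these points $g$ and $v-1$ are tiny. Let $w\in[a^{-3/2},\beta a]$, and suppose that $|Z-w\varphi_0|\le2a^{-2}$ on $B(x,7+2\rho)$. Then the highest vertex of $B(x,2)$ has prominence $w+O(a^{-2})$. Indeed, it must cross the vanishing shell to reach a higher vertex, and it can do so without further descent.

Choose $\beta$ so small that $\beta^2\|\psi_0\|_2^2\log N\le\frac13\log N'$ for large $n$. This choice does not involve $L$. By (2) and Lemma 4.1, the event above has probability at least $(N')^{-1/2}$, independently for the different points $x$. We apply a union bound over the $O(a^{5/2})$ multiples $w$ of $a^{-3/2}$. With probability tending to $1$, the prominences leave no gap longer than $O(a^{-3/2})$ in $[0,\beta a]$.

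*Prominences above $\beta a$.* Put $w_j=u_n-j\eta/a$, for those $j\ge0$ with $w_j\ge\beta a$. By (5), there is $c=c(\eta,\beta)>0$ such that $\Lambda(w_{j-1})\le e^{-c}\Lambda(w_j)$ for all these $j\ge1$. The expected number of $w_j$-clean leaders with depth in $(w_j,w_{j-1}]$ is therefore at least
$$(1-o(1))\Lambda(w_j)-\Lambda(w_{j-1})\ge c'e^{cj}.$$
Being such a leader depends only on the sample within a bounded distance. Split the Voronoi cells into a bounded number of classes, within each of which these events are independent. One class carries a fixed share of the expectation, so the probability of having no such leader is at most $\exp(-c''e^{cj})$.

The sum of these bounds over $j>j_0$ is arbitrarily small for large $j_0$. By Lemma 7.3, outside an event of arbitrarily small probability, each interval $(w_j,w_{j-1}]$ with $j>j_0$ contains a prominence. All gaps below $w_{j_0}$ are then at most $3\eta/a$. By Theorem 7.1, the number of prominences above $w_{j_0}$ is bounded in probability. This proves (8). □

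## 9. CONCLUSION

The gaps that noise creates in the diagram of ToMATo obey a single limit law. The geometry and the parameters affect the location and scale of the largest spurious prominences, and both cancel in ratios of gaps. The lower part of the diagram can therefore be used to calibrate its upper part.

Our proof gives no rate of convergence, and extreme value limits are often approached slowly, so the finite-sample accuracy of the test remains to be studied. We have not treated noncompact spaces, nonsmooth kernels or nearest-neighbor estimators. In dimension one, the valleys on the two sides of a peak can be far apart, so the localization argument fails and we expect a different law.

## A. APPENDIX — PROOF OF LEMMA 4.1

Let $M=nh^d$ and $\zeta=M^{-1/2d}$, which is tiny.

*Part (ii).* A ball of radius $\zeta/2$ has expected population of order $\sqrt M$. A union bound shows that the sample is $\zeta$-dense with overwhelming probability. In the original units, $\mathbb E\tilde f-f$ and its first derivatives are $O(h^2)$, as one sees in normal coordinates using the symmetry of $K$. The bias therefore contributes a tiny amount to $Z$ and $\nabla Z$. Bernstein's inequality bounds their centered parts at each point of a polynomially fine net. Smoothness of $K$ extends the bounds to $\mathbb X$.

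*Part (iii).* In normal coordinates at $x$, the intensity is $Mf(x)(1+O(h))$ and distances are distorted by $O(h^2)$. Cover $B_{R+2}$ by grid cubes $Q$ of side $s=M^{-1/4d}$. Let $n_Q$ be the population of $Q$, and $\lambda_Q$ its mean. The quantile coupling [Komlós et al. 1975] provides independent standard normal variables $\xi_Q$ with
$$|n_Q-\lambda_Q-\sqrt{\lambda_Q}\,\xi_Q|\le C(1+\xi_Q^2)\qquad\text{whenever }|\xi_Q|\le c\sqrt{\lambda_Q}.$$
Construct the white noise so that its integral over $Q$ is $s^{d/2}\xi_Q$.

Now replace the kernel on each cube by its Euclidean value at the center. By Bernstein's inequality and a net, this changes the centered Poisson sum by $O((s+h)\sqrt M\log n)$, uniformly and with overwhelming probability. The same bound holds for the corresponding Gaussian integral. There are $O(M^{1/4})$ cubes, so the coupling errors total $O(M^{1/4}\log^2n)$. Replacing $\lambda_Q$ by $Mf(x)s^d$ in the Gaussian sum costs $O(h\sqrt M\log n)$. All these errors are tiny after division by $\sqrt M$.

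*Part (i).* Take both samples as initial segments of one independent sequence, and call them $P_-\subset P_+$. With overwhelming probability they are both $\zeta$-dense and differ by at most $\sqrt n\log n$ points. At most $O(\sqrt n\,h^d\log n+\log^2n)$ of these points lie in any unit ball, so the two functions $Y$ differ by a tiny amount. It remains to compare the two graphs under the Poisson function $Y$.

For $x\in\mathbb X$, move a distance $2\zeta$ in the direction of $g(x)$, or in any direction if $g(x)=0$. Let $x^+$ be the nearest point of $P_-$. It is within $3\zeta$ of $x$, and $Y(x^+)\ge Y(x)$ up to a tiny error.

Let $xy$ be an edge on $P_+$, with $f(x)\le f(y)$. If its length is at most $\rho-6\zeta$, then $x^+$ and $y^+$ are equal or adjacent. Otherwise, let $z$ be the point at distance $6\zeta$ from $x$ on the geodesic to $y$. The bounds on $H$ and $\nabla Z$ give $Y(z)\ge Y(x)$ up to a tiny error, and $x^+,z^+,y^+$ is a path on $P_-$.

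Thus the inclusion and the map $x\mapsto x^+$ induce an $\eta$-interleaving of the two zero-dimensional persistence modules, with $\eta$ tiny. By [Chazal et al. 2009], $\eta$-interleaved tame modules have diagrams at bottleneck distance at most $\eta$. Their sorted finite prominences then differ by at most $2\eta$. □
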